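\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Hypothesis}{Hypothesis}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Obliquely reflected BSDEs with constant switching costs and random terminal time: a short proof by approximation from inside}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Aazizi and Fakhouri on systems of backward stochastic differential equations (BSDEs) with oblique reflection and a possibly infinite terminal time. The data are square integrable, and the $i$-th generator is Lipschitz in $(y_i,z_i)$ with a deterministic coefficient in $L^1\cap L^2$. The switching costs are nonnegative constants satisfying the triangle inequality. The solution is obtained as a decreasing limit of solutions of ordinary BSDEs which never leave the constraint set, so no estimate of a constraint violation is needed. When the triangle inequality is strict, uniqueness follows from one scalar comparison, and the solution is the value of an optimal switching problem.
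\end{abstract}

\noindent{\bf Key Words.} Backward stochastic differential equations; Oblique reflection; Random terminal time; Interior approximation; Optimal switching.

\medskip
\noindent{\bf AMS Subject Classifications.} 60H10, 93E20

\section{Introduction}

Let $\tau$ be a stopping time with values in $[0,\infty]$ and let $\Lambda=\{1,\dots,d\}$, $d\ge2$. The object of this paper is the reflected BSDE (RBSDE)
\begin{equation}\label{R}
\left\{
\begin{aligned}
&Y_i(t)=\xi_i+\int_{t\wedge\tau}^\tau\psi_i(s,Y_i(s),Z_i(s))\,ds+\int_{t\wedge\tau}^\tau dK_i(s)-\int_{t\wedge\tau}^\tau Z_i(s)\,dW(s),\\
&Y_i(t)\ge\max_{j\ne i}\{Y_j(t)-C_{ij}\},\\
&\int_0^\tau\Big(Y_i(s)-\max_{j\ne i}\{Y_j(s)-C_{ij}\}\Big)\,dK_i(s)=0,
\end{aligned}
\right.
\end{equation}
where $i\in\Lambda$, $t\ge0$, and the constants $C_{ij}$ are switching costs. Aazizi and Fakhouri \cite{AF} consider the forward-backward case
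\begin{equation}\label{FB}
\begin{gathered}
\xi_i=g(X_i(\tau)),\qquad \psi_i(t,y,z)=f(t,X_i(t),y,z,i),\\
X_i(t)=x_0+\int_0^{t\wedge\tau}b(s,X_i(s),i)\,ds+\int_0^{t\wedge\tau}\sigma(s,X_i(s),i)\,dW(s).
\end{gathered}
\end{equation}
Their main result is the existence of a solution when $C$ satisfies the triangle inequality, and its uniqueness when that inequality is strict \cite[Theorems 3.1 and 4.1]{AF}.

Scalar RBSDEs go back to El Karoui et al.\ \cite{EK}. For systems such as \eqref{R} there are two main constructions. The first, due to Hu and Tang \cite{HT} for a fixed horizon and followed in \cite{AF}, adds the penalty $n\sum_j(y_i-y_j+C_{ij})^-$ to the generator. Its hard step is to bound this term in $L^2$ uniformly in $n$. This takes a chain of coupled estimates on the violation of the constraints and on the approximate solutions \cite[Lemma 2.1]{HT}, \cite[Lemmas 3.1 and 3.2]{AF}. Bounds on the penalty are also central in \cite{CR,DFH}. The second construction, due to Hamad\`ene and Zhang \cite{HZ}, iterates scalar RBSDEs and relies on Snell envelopes and Peng's monotonic limit theorem; see \cite{EFO} for an iteration in infinite horizon. In \cite{AF,CEK,HT,HZ}, uniqueness is deduced from a representation by switching strategies. Several of these works allow more general costs or couplings, which we do not consider.

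Our proof replaces the penalized generator by
\[
F_i^n(t,y,z)=\max_{j\in\Lambda}\big\{\psi_j(t,y_j,z)-n\,u(t)\,(y_i-y_j+C_{ij})\big\},\qquad C_{ii}=0,
\]
where $u$ is the Lipschitz coefficient of $\psi$. Thus mode $i$ may borrow the generator of mode $j$, at a price proportional to the slack in the constraint between them. The triangle inequality forces the corresponding solutions to satisfy the constraints exactly. The price is then nonnegative, so $F_i^n$ lies between $\psi_i$ and $\max_j\psi_j$ for every $n$. This pointwise inequality takes the place of the hard step above. Existence then needs only Lipschitz BSDEs, It\^o's formula and the standard inequalities. For uniqueness we compare two solutions directly through $\max_i(Y_i-Y_i')$, without using strategies.

The closest earlier proof is that of \cite{HT}, whose plan (approximate, compare, pass to the limit) we keep. To our knowledge the generators $F^n$ have not been used for this problem, but they have classical relatives. They are a version, on the set of modes, of the Lipschitz envelopes used by Lepeltier and San Mart\'\i n \cite{LSM}, and Lemma \ref{cauchy} follows the convergence argument of that paper. Lemma \ref{inside} is a viability property in the sense of \cite{BQR}. The idea of a penalty which is bounded from the start is familiar from obstacle problems \cite{LS}.

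Section 2 contains the assumptions and two standard lemmas. Existence is proved in Section 3. Section 4 proves uniqueness and then the verification theorem, which Section 5 applies to optimal switching.

\medskip
\noindent{\bf Notations.} $W$ is a $p$-dimensional Brownian motion on $(\Omega,\Fc,P)$ and $(\Fc_t)$ is its augmented filtration. Processes are stopped at $\tau$, and integrands vanish after $\tau$. Inequalities between vectors and positive parts are taken componentwise. In any dimension, we use the following spaces.
\begin{itemize}
\item[$S^2$:] adapted processes, continuous on $[0,\infty]$, with $\|Y\|_{S^2}^2=\E\sup_t|Y(t)|^2<\infty$.
\item[$A^2$:] nondecreasing processes in $S^2$ which start from $0$.
\item[$M^2$:] progressive processes with $\|Z\|_{M^2}^2=\E\int_0^\tau|Z|^2ds<\infty$.
\item[$V^2$:] progressive processes with $\|\phi\|_{V^2}^2=\E\big(\int_0^\tau|\phi|\,ds\big)^2<\infty$.
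\end{itemize}
Solutions are sought in $S^2\times M^2\times A^2$; see Remark \ref{jumps} for c\`adl\`ag paths. The diagonal of $C$ does not enter \eqref{R}, and we set it to zero. For $y\in\R^d$ put
\[
D_{ij}(y)=y_i-y_j+C_{ij},\qquad G_i(y)=\min_{j\ne i}D_{ij}(y),\qquad
\bar Q=\{y: D_{ij}(y)\ge0\ \ \forall i,j\}.
\]
The last two lines of \eqref{R} then read $Y(t)\in\bar Q$ and $\int_0^\tau G_i(Y)\,dK_i=0$.

\section{Preliminaries}

We work under the following assumptions.

\medskip
\noindent{\bf(A1)} Each $\psi_i(\cdot,y,z)$, $(y,z)\in\R\times\R^p$, is progressive, and
\[
|\psi_i(t,y,z)-\psi_i(t,y',z')|\le u(t)\big(|y-y'|+|z-z'|\big)
\]
for a deterministic function $u>0$ with $\int_0^\infty(u+u^2)\,dt<\infty$.

\smallskip
\noindent{\bf(A2)} The process $h=\max_i|\psi_i(\cdot,0,0)|$ belongs to $V^2$.

\smallskip
\noindent{\bf(A3)} $\xi\in L^2(\Fc_\tau;\R^d)$ and $\xi\in\bar Q$ a.s.

\medskip
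\noindent We shall often use the inequalities
\begin{equation}\label{CS}
\|uY\|_{V^2}\le\|u\|_{L^1}\|Y\|_{S^2},\qquad \|uZ\|_{V^2}\le\|u\|_{L^2}\|Z\|_{M^2}.
\end{equation}

\begin{Remark}\label{cover}
The data \eqref{FB} satisfy (A1)--(A3) under the hypotheses of \cite[Theorem 3.1]{AF}. Indeed, (A3) is assumed there, and (H1), (H3), (H4) of \cite{AF} make $f,b,\sigma$ Lipschitz with a coefficient $u$ as in (A1). By (H7), $b(\cdot,0,i)\in V^2$ and $\sigma(\cdot,0,i)\in M^2$. After localization, the Doob and Cauchy--Schwarz inequalities give
\[
v(t)\le c+c\int_0^t(u+u^2)\,v\,ds\qquad\text{for }v(t)=\E\sup_{s\le t}|X_i(s)|^2 .
\]
Hence $v$ is bounded, both integrals in \eqref{FB} converge as $t\to\infty$, and $X_i\in S^2$. Next, (H6) requires $\E\int_0^\tau e^{\lambda t}|f(t,0,0,0,i)|^2dt<\infty$, and its lower bound on $\lambda$ gives $\lambda>0$ because $\inf u=0$. So $f(\cdot,0,0,0,i)\in V^2$ by Cauchy--Schwarz. Now (A2) follows from $|\psi_i(\cdot,0,0)|\le|f(\cdot,0,0,0,i)|+u|X_i|$.

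The other conditions in \cite{AF} are not needed. In particular we drop the upper bound $\lambda<-2\mu_1-u(t)$ of (H6), where $\mu_1$ is a one-sided Lipschitz constant of $b$. Read literally, that bound conflicts with $\lambda>0$, since $\mu_1\ge-\inf u=0$.
\end{Remark}

The next two lemmas are standard and involve no reflection. For the first, see \cite{Ch,CW}. The second is the usual computation behind comparison theorems for systems; compare \cite{HP}.

\begin{Lemma}\label{basic}
{\rm(i)} There is a constant $c_0$ such that, if $d\Delta=-\phi\,dt+\beta\,dW$ with $(\Delta,\beta,\phi)\in S^2\times M^2\times V^2$, then
\begin{equation}\label{energy}
\|\Delta\|_{S^2}^2+\|\beta\|_{M^2}^2\le c_0\,\E\Big[|\Delta(\tau)|^2+\int_0^\tau|\Delta|\,|\phi|\,ds\Big].
\end{equation}
{\rm(ii)} Let $F$ be a progressive $\R^m$-valued generator, Lipschitz in $(y,z)$ with coefficient $c\,u(t)$, and let $F(\cdot,0,0)\in V^2$. For each terminal value in $L^2(\Fc_\tau)$, the BSDE $dY=-F(t,Y,Z)\,dt+Z\,dW$ has a unique solution in $S^2\times M^2$.
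\end{Lemma}

\begin{proof}
(i) Apply It\^o's formula to $|\Delta|^2$. Taking expectations bounds $\|\beta\|^2_{M^2}$. By the Burkholder--Davis--Gundy (BDG) inequality, the expected supremum of the martingale term is at most $\frac12\|\Delta\|_{S^2}^2+c\|\beta\|_{M^2}^2$, which gives the bound on $\|\Delta\|^2_{S^2}$.

(ii) For a generator $\phi\in V^2$ free of $(y,z)$, use martingale representation. By (i), the solution is a Lipschitz function of $\phi\in V^2$. By \eqref{CS}, the Picard map is therefore a contraction on any time interval over which $\int(u+u^2)\,dt$ is small enough. Split $[0,\infty]$ into finitely many such intervals and solve backwards.
\end{proof}

\begin{Lemma}\label{sign}
Let $\Delta=(\Delta_1,\dots,\Delta_m)$ be adapted and c\`adl\`ag, with $\E\sup_t|\Delta(t)|^2<\infty$ and $\lim_{t\to\infty}\Delta(t)\le0$. Suppose that
\[
d\Delta_i=-\phi_i\,dt+dL_i+\beta_i\,dW,
\]
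where $\phi_i\in V^2$, $\beta_i\in M^2$ and $L_i$ is nondecreasing. If, for a constant $c$ and all $i$,
\[
\phi_i\le c\,u\,\big(|\Delta^+|+|\beta_i|\big)\quad\text{on }\{\Delta_i>0\},
\]
then $\Delta\le0$.
\end{Lemma}

\begin{proof}
Apply It\^o's formula to the convex function $(x^+)^2$ \cite[Section IV.7]{Pr}. The terms due to $L_i$ and to the jumps are nonnegative, and the stochastic integral has mean zero by BDG. Hence
\[
\E\,\Delta_i^+(t)^2\le\E\int_t^\infty\big(2\Delta_i^+\phi_i-\one_{\{\Delta_i>0\}}|\beta_i|^2\big)\,ds
\le\int_t^\infty(2cu+c^2u^2)\,\E|\Delta^+(s)|^2\,ds .
\]
Sum over $i$ and use Gronwall's lemma.
\end{proof}

Both lemmas hold equally from a positive initial time. In Section 3 we only need $L=0$.

\section{Existence}

In this section we assume (A1)--(A3) and the following.

\begin{Hypothesis}\label{weak}
The costs are nonnegative, and $C_{ij}+C_{jl}\ge C_{il}$ whenever $i\ne j$ and $j\ne l$.
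\end{Hypothesis}

Since $C_{ii}=0$, this gives $D_{il}\le D_{ij}+D_{jl}$ on $\R^d$ for all $i,j,l$. For $n\ge1$, $y\in\R^d$ and $z\in\R^p$, set
\begin{equation}\label{F}
F_i^n(t,y,z)=\max_{l\in\Lambda}\big\{\psi_l(t,y_l,z)-n\,u(t)\,D_{il}(y)\big\}.
\end{equation}
Comparing the maxima term by term, we obtain three properties:
\begin{align}
&F_j^n(t,y,z)\le F_i^n(t,y,z)+n\,u(t)D_{ij}(y)&&\text{for all }y,\label{P1}\\
&\psi_i(t,y_i,z)\le F_i^{n+1}(t,y,z)\le F_i^n(t,y,z)\le\max_l\psi_l(t,y_l,z)&&\text{if }y\in\bar Q,\label{P2}\\
&F_i^n(t,y+a,z+w)-F_i^n(t,y,z)\le u(t)\big((n+1)|a^+|+|w|\big)&&\text{if }a_i\ge0.\label{P3}
\end{align}
The first uses $-D_{jl}\le D_{ij}-D_{il}$. The second uses $D_{ii}=0$ and $D_{il}(y)\ge0$. The third uses (A1) and $|a_l|+n(a_l-a_i)\le(n+1)a_l^+$.

By Lemma \ref{basic}(ii), there is a unique $(Y^n,Z^n)\in S^2\times M^2$ such that
\begin{equation}\label{approx}
Y_i^n(t)=\xi_i+\int_{t\wedge\tau}^\tau\phi_i^n\,ds-\int_{t\wedge\tau}^\tau Z_i^n\,dW,
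\qquad \phi_i^n:=F_i^n(\cdot,Y^n,Z_i^n),\quad i\in\Lambda.
\end{equation}
Let $(\underline Y_i,\underline Z_i)$ solve the scalar BSDE with generator $\psi_i$ and terminal value $\xi_i$.

\subsection{A priori bounds}

We first show that the approximations satisfy the constraints, and then that they decrease.

\begin{Lemma}\label{inside}
Almost surely, $Y^n(t)\in\bar Q$ for all $t$ and $n$.
\end{Lemma}

\begin{proof}
Fix $i,j$. The process $\Delta=-D_{ij}(Y^n)$ satisfies $d\Delta=-(\phi_j^n-\phi_i^n)\,dt+\beta\,dW$ with $\beta=Z_j^n-Z_i^n$, and $\Delta(\tau)\le0$ by (A3). Since $F_j^n$ is $u$-Lipschitz in $z$, \eqref{P1} gives
\[
\phi_j^n-\phi_i^n\le u|\beta|-nu\Delta\le u|\beta|\quad\text{on }\{\Delta>0\}.
\]
By Lemma \ref{sign}, $\Delta\le0$.
\end{proof}

\begin{Lemma}\label{mono}
For all $n\ge1$, $\underline Y\le Y^{n+1}\le Y^n$.
\end{Lemma}

\begin{proof}
Let $\Delta=Y^{n+1}-Y^n$ and $\beta=Z^{n+1}-Z^n$. As $Y^{n+1}\in\bar Q$, \eqref{P2} and \eqref{P3} show that on $\{\Delta_i>0\}$
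\[
\phi_i^{n+1}-\phi_i^n\le F_i^n(\cdot,Y^{n+1},Z_i^{n+1})-F_i^n(\cdot,Y^n,Z_i^n)\le u\big((n+1)|\Delta^+|+|\beta_i|\big).
\]
By Lemma \ref{sign}, $\Delta\le0$. The same lemma applies to $\underline Y_i-Y_i^n$, because $\phi_i^n\ge\psi_i(\cdot,Y_i^n,Z_i^n)$.
\end{proof}

Together with \eqref{P2}, the two lemmas give
\begin{equation}\label{dom}
|\phi_i^n|\le H+u|Z_i^n|,\qquad H:=h+u\big(|\underline Y|+|Y^1|\big)\in V^2 .
\end{equation}

\subsection{Convergence of the approximations}

\begin{Lemma}\label{cauchy}
The sequence $(Y^n,Z^n)$ converges in $S^2\times M^2$.
\end{Lemma}

\begin{proof}
Fix $i$. The constants $c$ below do not depend on $n$ or $m$. Apply \eqref{energy} to $Y_i^n$. By \eqref{dom} and $|Y_i^n|\le|\underline Y|+|Y^1|$, we get $\|Z_i^n\|_{M^2}^2\le c\,(1+\|Z_i^n\|_{M^2})$. So $(Z_i^n)$ is bounded in $M^2$.

The processes $\eps_n=Y_i^n-\inf_kY_i^k$ decrease pointwise to $0$ and are dominated by $Y_i^1-\underline Y_i\in S^2$. For $m\ge n$ we have $0\le Y_i^n-Y_i^m\le\eps_n$. Hence \eqref{energy}, \eqref{dom} and the bound on $(Z^n_i)$ yield
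\[
\|Y_i^n-Y_i^m\|_{S^2}^2+\|Z_i^n-Z_i^m\|_{M^2}^2\le c\,\Big(\E\int_0^\tau\eps_nH\,ds+\|u\eps_n\|_{M^2}\Big).
\]
The right-hand side tends to $0$ by dominated convergence.
\end{proof}

It remains to identify the limit.

\begin{Theorem}\label{exist}
Under {\rm(A1)--(A3)} and Hypothesis \ref{weak}, the RBSDE \eqref{R} has a solution $(Y,Z,K)$ in $S^2\times M^2\times A^2$.
\end{Theorem}

\begin{proof}
Let $(Y,Z)$ be the limit in Lemma \ref{cauchy}. By Lemma \ref{inside}, $Y$ takes values in $\bar Q$. By (A1) and \eqref{CS},
\begin{equation}\label{conv}
\psi_j(\cdot,Y_j^n,Z_i^n)\longrightarrow\psi_j(\cdot,Y_j,Z_i)\quad\text{in }V^2,\qquad i,j\in\Lambda .
\end{equation}
Put $k_i^n=\phi_i^n-\psi_i(\cdot,Y_i^n,Z_i^n)\ge0$. By \eqref{approx},
\[
\int_0^{t\wedge\tau}k_i^n\,ds=Y_i^n(0)-Y_i^n(t)-\int_0^{t\wedge\tau}\psi_i(s,Y_i^n,Z_i^n)\,ds+\int_0^{t\wedge\tau}Z_i^n\,dW .
\]
These processes therefore converge in $S^2$ to some $K_i\in A^2$, and the first line of \eqref{R} holds.

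For the last line, set
\[
r_{ij}=\psi_j(\cdot,Y_j,Z_i)-\psi_i(\cdot,Y_i,Z_i),\qquad
\tilde k_i^n=\max_{j\in\Lambda}\{r_{ij}-nuD_{ij}(Y^n)\}.
\]
By \eqref{F} and \eqref{conv}, $k_i^n-\tilde k_i^n\to0$ in $V^2$. So along a subsequence, $\int_0^{\cdot\wedge\tau}\tilde k_i^n\,ds\to K_i$ uniformly, almost surely. Since $D_{ij}(Y^n)\ge0$, the $j$-th term of the maximum is at most $r_{ij}\in V^2$. It tends to $-\infty$ wherever $D_{ij}(Y)>0$. Fatou's lemma for upper limits, applied on each time interval, now gives
\begin{equation}\label{LSineq}
0\le dK_i(t)\le\max\big\{r_{ij}(t):\ j\in\Lambda,\ D_{ij}(Y(t))=0\big\}\,dt .
\end{equation}
Where $G_i(Y)>0$, the only index in this maximum is $j=i$, and $r_{ii}=0$. Hence $\int_0^\tau G_i(Y)\,dK_i=0$.
\end{proof}

By Remark \ref{cover}, this contains \cite[Theorem 3.1]{AF}. The by-product \eqref{LSineq} is an inequality of Lewy--Stampacchia type; see \cite[Section 4]{EK} for a scalar analogue.

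\section{Uniqueness and verification theorem}

From now on the costs satisfy a stronger condition.

\begin{Hypothesis}\label{strict}
The costs are nonnegative, and $C_{ij}+C_{jl}>C_{il}$ whenever $i\ne j$ and $j\ne l$.
\end{Hypothesis}

As observed in \cite{HT}, it implies
\begin{equation}\label{free}
y\in\bar Q,\quad j\ne i,\quad D_{ij}(y)=0\quad\Longrightarrow\quad G_j(y)>0 .
\end{equation}
Indeed, $D_{jl}(y)=D_{ij}(y)+D_{jl}(y)>D_{il}(y)\ge0$ for every $l\ne j$.

\begin{Theorem}\label{unique}
Under {\rm(A1)} and Hypothesis \ref{strict}, the RBSDE \eqref{R} has at most one solution in $S^2\times M^2\times A^2$.
\end{Theorem}

\begin{proof}
Let $(Y,Z,K)$ and $(Y',Z',K')$ be solutions. Put $\Delta_i=Y_i-Y_i'$ and $M=\max_i\Delta_i$. If $i$ attains the maximum and $D_{ij}(Y)=0$ for some $j\ne i$, then
\[
\Delta_j-\Delta_i=D_{ij}(Y')-D_{ij}(Y)\ge0 .
\]
So $j$ attains the maximum too, and $G_j(Y)>0$ by \eqref{free}. Thus at each time $t$ some index $i$ has $\Delta_i=M$ and $G_i(Y)>0$. Let $\iota(t)$ be the smallest one. The process $\iota$ is predictable, and $\one_{\{\iota=i\}}\,dK_i=0$.

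The continuous semimartingale $N_i=M-\Delta_i$ is nonnegative. By Tanaka's formula for $N_i^+=N_i$, the process $\int\one_{\{N_i=0\}}\,dN_i$ is half its local time at $0$. Since $\{\iota=i\}\subset\{N_i=0\}$, the process $\int\one_{\{\iota=i\}}\,dN_i$ is nondecreasing. Therefore
\[
dM=\sum_i\one_{\{\iota=i\}}(d\Delta_i+dN_i)=-\phi\,dt+dL+\beta\,dW,
\]
where $dL=\sum_i\one_{\{\iota=i\}}(dK_i'+dN_i)\ge0$, $\beta=Z_\iota-Z'_\iota$, and
\[
|\phi|=|\psi_\iota(\cdot,Y_\iota,Z_\iota)-\psi_\iota(\cdot,Y'_\iota,Z'_\iota)|\le u\,(|M|+|\beta|).
\]
As $M(\tau)=0$, Lemma \ref{sign} gives $Y\le Y'$. By symmetry $Y=Y'$. Uniqueness of the semimartingale decomposition then gives $Z=Z'$ and $K=K'$.
\end{proof}

\begin{Remark}\label{jumps}
The spaces in \cite{AF} allow c\`adl\`ag paths. For such paths the last line of \eqref{R} must be read, as usual, as $\int_0^\tau G_i(Y(s-))\,dK_i(s)=0$. Under Hypothesis \ref{strict} every solution is then continuous, so Theorem \ref{unique} applies to it. Indeed, if $K_i$ jumps at $t$, then $D_{ij}(Y(t-))=0$ for some $j\ne i$. By \eqref{free}, $K_j$ does not jump at $t$. Hence $D_{ij}(Y(t))<0$, a contradiction.

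Without the left limit uniqueness would fail. For $d=2$, $C_{12}=C_{21}=1$, $\psi=0$, $\tau=2$ and $\xi=(0,1)$, both $Y=(0,1)$ and $Y=(\one_{\{t<1\}},1)$ would qualify.
\end{Remark}

This completes the proof of existence and uniqueness. For completeness we also derive the representation in \cite[Theorem 4.1]{AF}. Here the argument is the known one from \cite{HT,HZ}.

A \emph{strategy} $\alpha$ from $(t,i)$ consists of stopping times $t\wedge\tau=\tau_0\le\tau_1\le\dots\le\tau$ and $\Fc_{\tau_k}$-measurable modes $\zeta_k\in\Lambda$. We require that $\zeta_0=i$ and that, almost surely, $\tau_k=\tau$ for large $k$. For $s\ge t$ set
\[
\nu(s)=\#\{k\ge1:\tau_k\le s,\ \tau_k<\tau\},\qquad \alpha_s=\zeta_{\nu(s)},\qquad
A^\alpha(s)=\sum_{k=1}^{\nu(s)}C_{\zeta_{k-1}\zeta_k}.
\]
Let $\Ac_i(t)$ be the set of such strategies with $A^\alpha(\tau)\in L^2$. For $\alpha\in\Ac_i(t)$, Lemma \ref{basic}(ii) gives a unique solution $(U^\alpha,V^\alpha)$ of
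\begin{equation}\label{U}
U(s)=\xi_{\alpha_\tau}-A^\alpha(\tau)+\int_{s\wedge\tau}^\tau\psi_{\alpha_r}\big(r,U(r)+A^\alpha(r),V(r)\big)\,dr-\int_{s\wedge\tau}^\tau V\,dW,\quad s\ge t .
\end{equation}
Thus $U^\alpha+A^\alpha$ solves the switched BSDE, and $U^\alpha(t)$ is the yield of $\alpha$ net of all costs. (In \cite{AF} the costs are printed with a plus sign, and inequality (i) below is reversed in the statement, though not in the proof. We use the signs which agree with \eqref{R}.)

\begin{Theorem}\label{verif}
Assume {\rm(A1)--(A3)} and Hypothesis \ref{strict}, and let $(Y,Z,K)$ solve \eqref{R}.

{\rm(i)} For every $\alpha\in\Ac_i(t)$, $U^\alpha(t)\le Y_i(t)$.

{\rm(ii)} Starting from $(\tau_0^*,\zeta_0^*)=(t\wedge\tau,i)$, let
\[
\tau_k^*=\inf\{s\ge\tau_{k-1}^*:\ G_{\zeta_{k-1}^*}(Y(s))=0\}\wedge\tau .
\]
On $\{\tau_k^*<\tau\}$ choose an $\Fc_{\tau_k^*}$-measurable $\zeta_k^*\ne\zeta_{k-1}^*$ with $D_{\zeta_{k-1}^*\zeta_k^*}(Y(\tau_k^*))=0$, and elsewhere put $\zeta_k^*=\zeta_{k-1}^*$. This defines $\alpha^*\in\Ac_i(t)$, and
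\[
Y_i(t)=U^{\alpha^*}(t)=\operatorname*{ess\,sup}_{\alpha\in\Ac_i(t)}U^\alpha(t).
\]
\end{Theorem}

\begin{proof}
For any strategy $\alpha$ put $\hat Y(s)=Y_{\alpha_s}(s)-A^\alpha(s)$. Adding up the equations \eqref{R} between consecutive switches, we get
\begin{equation}\label{paste}
\hat Y(s)=Y_i(t)-\int_t^s\psi_{\alpha_r}\big(r,Y_{\alpha_r}(r),Z_{\alpha_r}(r)\big)\,dr+\int_t^sZ_{\alpha_r}(r)\,dW(r)-L^\alpha(s),
\end{equation}
where
\[
L^\alpha(s)=\sum_j\int_t^s\one_{\{\alpha_r=j\}}\,dK_j(r)+\sum_{k=1}^{\nu(s)}D_{\zeta_{k-1}\zeta_k}(Y(\tau_k))
\]
is nonnegative and nondecreasing.

(i) Lemma \ref{sign} applies to $U^\alpha-\hat Y$ and gives $U^\alpha(t)\le\hat Y(t)\le Y_i(t)$.

(ii) Suppose that $\tau_k^*<\tau$ for all $k$ on some path. Then some pair $(j,l)$ with $j\ne l$ equals $(\zeta_{k-1}^*,\zeta_k^*)$ for infinitely many $k$. For these $k$,
\[
D_{jl}(Y(\tau_k^*))=0=G_l(Y(\tau_{k+1}^*)).
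\]
Since $Y$ is continuous on $[0,\infty]$, the point $Y(\lim_k\tau_k^*)$ contradicts \eqref{free}. So $\alpha^*$ is a strategy. By construction and the last line of \eqref{R}, $L^{\alpha^*}=0$. Then \eqref{paste} at $s=\infty$ shows that $A^{\alpha^*}(\tau)\in L^2$. Finally $\hat Y$ solves \eqref{U}, whence $U^{\alpha^*}(t)=\hat Y(t)=Y_i(t)$.
\end{proof}

\section{Application to optimal switching}

Let $l_i\in V^2$ be running rewards, and let $\theta_i$ be progressive $\R^p$-valued processes with $|\theta_i|\le u$, where $u$ is as in (A1). The generators
\begin{equation}\label{lin}
\psi_i(t,y,z)=l_i(t)+\langle z,\theta_i(t)\rangle
\end{equation}
satisfy (A1) and (A2). In \cite[Section 5]{AF}, $l_i$ and $\theta_i$ are functions of the forward state, and $|\theta_i|\le u$ is what their Lipschitz condition (H4) requires of \eqref{lin}.

For a strategy $\alpha$ from $(0,i)$, define
\[
\frac{dP^\alpha}{dP}=\exp\Big(\int_0^\tau\theta_{\alpha_s}(s)\,dW(s)-\frac12\int_0^\tau|\theta_{\alpha_s}(s)|^2ds\Big).
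\]
Since $u\in L^2$, this is a probability density in $L^2(P)$. The profit of $\alpha$ is
\[
J(\alpha)=\E^\alpha\Big[\xi_{\alpha_\tau}+\int_0^\tau l_{\alpha_s}(s)\,ds-A^\alpha(\tau)\Big]\in[-\infty,\infty).
\]

\begin{Theorem}
Let $l_i,\theta_i$ be as above, and assume {\rm(A3)} and Hypothesis \ref{strict}. Let $(Y,Z,K)$ solve \eqref{R} with the generators \eqref{lin}. Then the strategy $\alpha^*$ of Theorem \ref{verif} maximizes $J$ over all strategies from $(0,i)$, and $J(\alpha^*)=Y_i(0)$.
\end{Theorem}

\begin{proof}
By Girsanov's theorem, $W^\alpha=W-\int_0^{\cdot\wedge\tau}\theta_{\alpha_s}(s)\,ds$ is a $P^\alpha$-Brownian motion. Identity \eqref{paste} becomes
\[
\xi_{\alpha_\tau}+\int_0^\tau l_{\alpha_s}(s)\,ds-A^\alpha(\tau)=Y_i(0)+\int_0^\tau Z_{\alpha_s}(s)\,dW^\alpha(s)-L^\alpha(\tau).
\]
By Cauchy--Schwarz, $\E^\alpha\big(\int_0^\tau|Z|^2ds\big)^{1/2}<\infty$, so the stochastic integral has $P^\alpha$-mean zero. Thus $J(\alpha)=Y_i(0)-\E^\alpha L^\alpha(\tau)\le Y_i(0)$, with equality for $\alpha^*$.
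\end{proof}

\end{document}
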